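# THE PRICE OF BLINDNESS AND THE VALUE OF A DEMOGRAPHIC LABEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax fair learning relies on group labels, which are often the hardest part of a record to obtain. A model trained without them can have a worst-group risk of order $1/\rho$ times the optimum, where $\rho$ is the size of the smallest group. We determine how fast this *price of blindness* falls when the learner may ask $m$ people in its training data which group they belong to. For every binary class of VC dimension $d\ge2$, the best achievable ratio to the minimax risk is, up to one logarithmic factor,
$$1+\Theta\Big(\min\Big\{\frac1\rho,\ \sqrt{\frac{d}{\rho m}}+\frac{d}{\rho m}\Big\}\Big).$$
Thus $\tilde O(d/(\rho\gamma^2))$ questions suffice to come within a factor $1+\gamma$ of the minimax risk, however small that risk is. Group membership may depend arbitrarily on features and outcomes. Our algorithm, *Selective Disclosure*, also handles cross-entropy, Brier score and any other bounded classification loss. It asks mainly the people whom a committee of models serves badly, and it reweights the committee separately at each input. We prove that neither a uniform survey nor a fixed mixture of models can match it.

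## 1 INTRODUCTION

A model with good average performance may serve some demographic groups poorly. Minimax fairness responds by minimizing the risk of the worst-off group, and Pareto efficiency rules out needless harm to the others (Sagawa et al. (2020); Martinez et al. (2020)). The standard algorithms need a group label for every training record, which privacy concerns and regulation often make impossible.

Martinez et al. (2021) studied the opposite extreme. Their Blind Pareto Fairness (BPF) method protects every subgroup of size at least $\rho$ and uses no demographics. They also identified two costs. Below a critical group size the solution is the uniform classifier. On the actual demographic groups, it can also be worse than the model trained with group labels, a gap that they bound from above.

The natural next question is how much demographic information closes this gap. Sohoni et al. (2022) raise it too, and note that the relative value of class labels and group labels is theoretically unknown. The distribution-free guarantee they give for $m$ group labels is an excess risk of $\tilde O(1/\sqrt{\rho m})$. Under such an additive bound, the more accurate a model is, the more people must disclose their group before it is nearly minimax fair in relative terms.

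**Main Contributions.** We show that this dependence on accuracy can be removed. Theorem 3.1 gives the optimal trade-off between questions and price, from blindness to full information, for every VC class. It is tight up to a logarithmic factor in general, and up to constants for finite classes with $\log(|\mathcal H|/\rho)=O(d)$. Unlike distribution-free results in ordinary active learning, it involves no disagreement coefficient or star number.

The upper bound follows from a guarantee for general losses (Theorem 4.2). With $n$ records and $m$ questions, it has the form of the usual bound for $\min\{n,m/R\}$ fully annotated records, where $R$ is the *average* risk of the target model. One well-chosen group label is therefore worth about $1/R$ randomly collected ones. The guarantee also gives approximate Pareto efficiency.

We further show that uniform surveys lose a factor inversely proportional to the minimax risk (Theorem 3.2), and that mixtures of models can keep a price of order $1/\rho$ at any budget (Lemma 3.3). Finally, a variant with a worse dependence on $\gamma$ needs only $O(1/\gamma)$ ordinary minimax trainings (Theorem 4.4).

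## 2 RELATED WORK

Methods that use no demographics protect all sufficiently large subpopulations (Hashimoto et al. (2018); Martinez et al. (2021)), or give each subset a guarantee proportional to its size (Krishnaswamy et al. (2021)). Methods for partial group labels impute the missing labels (Sohoni et al. (2022)) or optimize against their worst assignment (Lokhande et al. (2022)). The faster rates of Sohoni et al. require the group to be exactly predictable from the record, along with further semi-supervised assumptions. Wang et al. (2022) choose sensitive annotations actively, using subgroup accuracy and a coverage criterion. To our knowledge, the optimal number of such annotations was not known.

Adaptive sampling for minimax fairness assumes that one can draw from a chosen group (Shekhar et al. (2021); Abernethy et al. (2022)). Multi-group active learning economizes on outcome labels (Rittler & Chaudhuri (2023)). In our setting outcomes are visible and groups are hidden.

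Two works are technically closest to ours. Mineiro & Karampatziakis (2013) subsample records in proportion to the loss of a pilot model. Their analysis needs a floor on the sampling probability, which leaves an error term of order at least $\sqrt{R\log|\mathcal H|/m}$. Ours is linear in the risk. Balcan & Hanneke (2012) obtain a rate like ours, for a single population, from class-conditional queries. Their final step finds all the mistakes of one classifier, which reveals every label, and then runs empirical risk minimization (ERM). Here the groups of correctly classified people remain unknown, and Lemma 3.3 excludes any final step that selects from $\mathcal H$.

Our algorithm uses no-regret dynamics (Freund & Schapire (1999)) and damped importance weights in the spirit of Neu (2015). Truncating a committee's minority opinions appears in contextual bandits (Allen-Zhu et al. (2018)), and Theorem 4.4 uses a majority argument that goes back to boosting (Schapire (1990)). The new ingredients are the score in Eq. 3, its aggregation lemma, and a one-sided cover whose size does not depend on the error level.

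## 3 PROBLEM FORMULATION

### 3.1 MINIMAX FAIRNESS

Let $(X,Y,A)\sim p$, with a finite label set $\mathcal Y$, $|\mathcal Y|\ge2$, and a set $\mathcal A$ of $k$ groups. The proportions $\pi_a=p(A=a)$ are at least $\rho\in(0,1/2]$, so $k\le1/\rho$. The partition $p(A|X,Y)$ is otherwise arbitrary. We call $Z=(X,Y)$ a *record* and make the usual measurability assumptions.

A predictor $h$ uses only $X$ and may be randomized. Its expected loss on a record $z$ is $\ell_h(z)\in[0,1]$. Write
$$R(h)=E[\ell_h(Z)],\qquad R_a(h)=E[\ell_h(Z)\mid A=a],\qquad W(h)=\max_aR_a(h),$$
so that
$$R(h)\le W(h)\le R(h)/\rho.\tag{1}$$
Let $\mathcal M(\mathcal H)$ be the finite mixtures of a hypothesis class $\mathcal H$. The benchmark is the minimax risk with full knowledge of the groups,
$$\mathrm{OPT}=\inf_{\nu\in\mathcal M(\mathcal H)}W(\nu).$$
For a convex class and a convex loss, this equals $\inf_{h\in\mathcal H}W(h)$. By Eq. 1, minimizing average risk achieves $\mathrm{OPT}/\rho$ without demographics.

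### 3.2 PARTIALLY BLIND FAIRNESS

An *$(n,m)$-learner* knows $\mathcal H$, $\rho$ and $\mathcal A$. It observes $n$ i.i.d. records, adaptively asks for the groups of at most $m$ of them, and returns a predictor $\hat h$.

We measure the price of blindness as a ratio. Let $\Pi(\mathcal H,\rho,m)$ be the infimum of all $K$ with the following property: for every $\epsilon>0$ there are an $n$ and an $(n,m)$-learner such that, for every $p$ as above,
$$W(\hat h)\le K\cdot\mathrm{OPT}+\epsilon\quad\text{with probability at least }7/8.$$
The number of records may grow as $\epsilon\to0$, but the number of questions may not. Define
$$\Psi(u)=\min\{1/\rho,\ \sqrt u+u\}.$$

**Theorem 3.1.** *There are universal constants $c,C>0$ such that the following holds. Let $\mathcal H$ be a binary class of VC dimension $d\ge2$ under the 0-1 loss, let $m\ge1$, and let $D=\min\{\log(|\mathcal H|/\rho),\ d\log(1/\rho+m/d)\}$. Then*
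$$1+c\,\Psi\Big(\frac d{\rho m}\Big)\ \le\ \Pi(\mathcal H,\rho,m)\ \le\ 1+C\,\Psi\Big(\frac D{\rho m}\Big).\tag{2}$$
*The upper bound does not require knowledge of the proportions $\pi_a$.*

Ignoring logarithms, there are three regimes. Up to $m\approx d$, questions do not improve the order of the blind price. Between $d$ and $d/\rho$, the price is inversely proportional to $m$. Beyond that, $O(d\log(1/(\rho\gamma))/(\rho\gamma^2))$ questions give a price of $1+\gamma$.

The lower bound holds in a stronger form that accounts for both resources.

**Theorem 3.2.** *In the setting of Theorem 3.1, fix $v\in(0,\rho]$. For every $(n,m)$-learner, even one that is given $p(X,Y)$ and the proportions, there is a two-group distribution with $\mathrm{OPT}=v/2$ on which, with probability at least $1/7$,*
$$W(\hat h)\ \ge\ \Big(1+\frac1{288}\Psi\Big(\frac d{\rho\min\{m,nv\}}\Big)\Big)\mathrm{OPT}.$$

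A uniform survey of $m$ people is the case $n=m$, since further records add nothing once $p(X,Y)$ is known. For small $\gamma$ it therefore needs $\Omega(d/(\rho\gamma^2\,\mathrm{OPT}))$ questions.

Choosing whom to ask is not enough. Reweighting methods such as BPF and group distributionally robust optimization return a member of $\mathcal H$ or a mixture of members, and this restriction alone can preserve the blind price.

**Lemma 3.3.** *For every $m\ge1$ there is a binary class of VC dimension $1$ and size $2m+2$ with the following property. Every $(n,m)$-learner with output in $\mathcal M(\mathcal H)$ has, on some distribution with $\mathrm{OPT}>0$, $W(\hat h)\ge\mathrm{OPT}/(4\rho)$ with probability at least $1/2$.*

All proofs are in Supplementary Material A.1.

## 4 OPTIMIZATION

Suppose first that $\mathcal H$ is finite, and let $w\in\mathcal M(\mathcal H)$ be a committee of models. One might ask each person with probability equal to the committee's average loss on them. This fails when many members each err on a different small set, because each answer then concerns a negligible part of the committee. We instead use a score that discounts such scattered errors. For $\beta\in(0,1)$, let
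$$\sigma_w(z)=\inf\Big\{\sigma>0:\ E_{f\sim w}\Big[\frac{\ell_f(z)}{\sigma+\beta\ell_f(z)}\Big]\le1\Big\}\in[0,1].\tag{3}$$
When $\sigma_w(z)>0$, the expectation at $\sigma=\sigma_w(z)$ equals $1$ by continuity. This identity will make every question informative. The score is zero when at most a $\beta$ fraction of the committee has positive loss.

The score can be far below the committee's average loss. Nevertheless, a single predictor nearly attains it for all labels at once.

**Lemma 4.1.** *Let $\beta\le1/(4\kappa)$. For every $w$ there is an explicit predictor $h_w$ with*
$$\ell_{h_w}(x,y)\le\frac{\sigma_w(x,y)}{1-\kappa\beta}\qquad\text{for all }x,y.\tag{4}$$
*One may take $\kappa=|\mathcal Y|$ for any loss. For any number of labels, one may take $\kappa=5$ for the 0-1 loss, $\kappa=15$ for the Brier score, and $\kappa=8$ for cross-entropy.*

Losses are rescaled to $[0,1]$. For cross-entropy this requires predicted probabilities bounded away from zero, as in Martinez et al. (2021).

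Algorithm 1 plays the committee against an adversary $\mu$ over groups. It takes estimates $\omega_a\ge\rho$ of the group proportions and an optional weight $\lambda$ on average risk.

---

**Algorithm 1** Selective Disclosure

**Require:** records $Z_1,\dots,Z_n$; budget $m$; finite $\mathcal H$; $\omega_a\ge\rho$; $\gamma,\delta\in(0,1]$; $\lambda\in[0,1/\rho]$

1. Set $\beta=\frac\gamma{4\kappa}$, $\alpha=\frac{\beta\rho}3$, $\Lambda=\log(k|\mathcal H|)+2\log\frac{k+1}\delta$ and $\lambda_0=\frac\Lambda{\alpha m}$. Let $w_1$ and $\mu_1$ be uniform.
2. For $t=1,2,\dots$, write $\sigma_t=\sigma_{w_t}$ and ask for $A_t$ with probability $\sigma_t(Z_t)$. If no question is asked, keep $w$ and $\mu$ unchanged. Otherwise set
$$\theta_t=\alpha\Big(\frac{\mu_t(A_t)}{\omega_{A_t}}+\lambda+\lambda_0\Big),$$
$$w_{t+1}(f)\propto\frac{w_t(f)}{1+\theta_t\ell_f(Z_t)/\sigma_t(Z_t)},\qquad \mu_{t+1}(a)\propto\mu_t(a)\Big(1+\frac{\alpha\mathbf 1\{A_t=a\}}{\omega_a}\Big).$$
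3. Stop at the first round $\tau$ in which the $m$-th question is asked or $t=n$.

**Return** the uniform mixture $\hat h$ of $h_{w_1},\dots,h_{w_\tau}$.

---

**Theorem 4.2.** *Let $V(h)=\max_a(\pi_a/\omega_a)R_a(h)+\lambda R(h)$, and suppose $m\ge12\kappa\Lambda/\gamma$. For every fixed $\nu\in\mathcal M(\mathcal H)$, with probability at least $1-\delta$,*
$$V(\hat h)\le(1+\gamma)V(\nu)+\frac{18\kappa\Lambda}{\gamma\rho}\Big(\frac{R(\nu)}m+\frac1n\Big).\tag{5}$$
*Here $\rho$ only needs to be a lower bound on the $\omega_a$.*

With $\omega=\pi$ we have $V=W+\lambda R$. Taking $\lambda>0$ gives approximate Pareto efficiency. Indeed, a mixture that is no worse than $\hat h$ on every group can lower the average risk by at most $(V(\hat h)-\min_\nu V(\nu))/\lambda$, and Eq. 5 bounds this quantity. The term $\lambda R$ can also be replaced by the BPF objective (Remark A.1). This protects named and unnamed groups together, a direction proposed by Martinez et al. (2021).

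For an infinite class, an ordinary cover would bring back a factor $\log(1/\mathrm{OPT})$. We avoid it by covering only the errors that a replacement model *adds*.

**Lemma 4.3.** *Let $\mathcal H$ be a binary class of VC dimension $d\ge1$, and let $\eta,\epsilon,\delta\in(0,1/2]$. From $\tilde O((d/\eta+\log(1/\delta))/\epsilon)$ records and no questions, one can build a set of classifiers $\mathcal H'$ with $\log|\mathcal H'|=O(d\log(1/\eta))$ such that, with probability at least $1-\delta$, every $f\in\mathcal H$ has an $f'\in\mathcal H'$ with*
$$p\big(f'(X)\ne Y,\ f(X)=Y\big)\le6\eta R(f)+\epsilon.$$

Algorithm 1 enumerates its class, so it can take time exponential in $d$. Our last result replaces enumeration by a few standard trainings on a fixed dataset.

**Theorem 4.4.** *In the setting of Theorem 3.1, let $p$ be the empirical distribution of a dataset with known group proportions, and let $\gamma\le1/8$. With probability at least $1-\delta$, one can achieve $W(\hat h)\le(1+O(\gamma))\mathrm{OPT}$ using*
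$$O\Big(\frac{d\log(1/(\rho\gamma))+\log(1/\delta)}{\rho\gamma^4}\Big)$$
*questions and $\lceil1/\gamma\rceil$ trainings. Each training minimizes a maximum of $k+1$ weighted empirical risks over $\mathcal M(\mathcal H)$.*

## 5 DISCUSSION

The number of people who must disclose their group for near-minimax fairness is set by the complexity of the class, the smallest group size and the relative tolerance. It need not grow with the size of the dataset or the accuracy of the model. The saving over a uniform survey is largest for accurate models, and is only a constant factor when error rates are large.

Some questions remain. A logarithmic factor separates the two sides of Eq. 2 for general classes, and our lower bounds cover only the 0-1 loss. We do not know whether the optimal dependence on $\gamma$ is attainable with few trainings. The results are theoretical and assume truthful answers, so refusals that depend on group membership would need a separate analysis.

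## A SUPPLEMENTARY MATERIAL

### A.1 PROOFS

Besides textbook inequalities, we use three known facts.

**(F1)** (Ville's inequality.) A nonnegative supermartingale that starts at $1$ ever exceeds $b$ with probability at most $1/b$.

**(F2)** (Haussler (1995).) Under any distribution, a set of classifiers of VC dimension at most $d$ whose members pairwise disagree with probability more than $q$ has at most $e(d+1)(2e/q)^d$ members.

**(F3)** (Li et al. (2001); Har-Peled & Sharir (2011).) Consider a family of events of VC dimension $d$, and let $q,\gamma,\delta\in(0,1/2]$. After $O((d\log(1/q)+\log(1/\delta))/(\gamma^2q))$ i.i.d. draws from $P$, with probability at least $1-\delta$, the empirical measure satisfies $|\hat P(S)-P(S)|\le\gamma(P(S)+q)$ for every event $S$ in the family.

#### Proof of Lemma 4.1

Fix $x$ and drop it from the notation. Expectations are over $f\sim w$. Put $t_y(f)=\ell_f(y)/\sigma(y)\in[0,\infty]$, with $0/0=0$. Let $\varphi(t)=t/(1+\beta t)$, with $\varphi(\infty)=1/\beta$.

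Eq. 3 gives $E\varphi(t_y)\le1$, by monotone convergence if $\sigma(y)=0$. Hence the damping factors $g_y=1/(1+\beta t_y)=1-\beta\varphi(t_y)$ satisfy
$$E[g_y]\ge1-\beta,\qquad E[g_y\,\ell_f(y)]\le\sigma(y).\tag{6}$$

*General losses.* Let $t_*=\max_yt_y$ and $g_*=\min_yg_y=1-\beta\varphi(t_*)$. The predictor $h_w$ follows a model drawn with probability proportional to $w(f)g_*(f)$. By Eq. 6,
$$\ell_{h_w}(y)=\frac{E[g_*\ell_f(y)]}{E[g_*]}\le\frac{\sigma(y)}{1-\beta E\varphi(t_*)}.$$
It therefore suffices to show $E\varphi(t_*)\le\kappa$. For any loss, $E\varphi(t_*)\le\sum_yE\varphi(t_y)\le|\mathcal Y|$.

For the other cases, let $y_0$ minimize $\sigma(y)$. For each $y$, some model $f'$ has $\varphi(t_y(f'))+\varphi(t_{y_0}(f'))\le2$. If $\varphi(t)\le2$, then $t=\varphi(t)/(1-\beta\varphi(t))\le2\varphi(t)$. Therefore
$$\ell_{f'}(y)+\ell_{f'}(y_0)\le4\sigma(y).\tag{7}$$

*0-1 loss and Brier score.* The triangle inequality gives
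$$\ell_f(y)\le K\big(\ell_f(y_0)+\ell_{f'}(y_0)+\ell_{f'}(y)\big),$$
with $K=1$ and $K=3$ respectively. By Eq. 7 and $\sigma(y_0)\le\sigma(y)$, we get $t_*\le K(t_{y_0}+4)$. The function $\varphi$ is increasing and subadditive, with $\varphi(t)\le t$. Hence $E\varphi(t_*)\le K(1+4)=5K$.

*Cross-entropy.* The score scales with the loss, so we may take $\ell_f(y)=-\log f_y$, where $f_y$ is the probability that $f$ assigns to $y$. Here $h_w$ predicts the probability vector $u=E[g_{y_0}f]/E[g_{y_0}]$. Jensen's inequality and Eq. 6 give $-\log u_{y_0}\le\sigma(y_0)/(1-\beta)$.

For $y\ne y_0$, let $g=\min\{g_y,g_{y_0}\}$, so that $E[g]\ge1-2\beta$. Again by Jensen's inequality,
$$u_y\ge E[gf_y]\ge E[g]\exp\Big(-\frac{E[g\ell_f(y)]}{E[g]}\Big)\ge(1-2\beta)\exp\Big(-\frac{\sigma(y)}{1-2\beta}\Big).$$
Since $f'_yf'_{y_0}\le1/4$, Eq. 7 gives $\sigma(y)\ge(\log4)/4>1/3$. Hence
$$-\log u_y\le\frac{\sigma(y)+2\beta}{1-2\beta}\le\frac{1+6\beta}{1-2\beta}\,\sigma(y)\le\frac{\sigma(y)}{1-8\beta}.\qquad\blacksquare$$

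#### Proof of Theorem 4.2

Define $\theta_t$ by its formula in every round, whether or not $A_t$ is revealed. The assumption on $m$ says that $\lambda_0\le1/\rho$, so $\theta_t\le\beta$.

Let $I_t$ indicate a question in round $t$. Let $r_t(f)=\ell_f(Z_t)/\sigma_t(Z_t)$ if $I_t=1$, and $r_t(f)=0$ otherwise. Put
$$\zeta_t=\theta_tE_{f\sim\nu}[r_t(f)],\qquad \xi_{t,a}=\alpha I_t\Big(\frac{\mathbf 1\{A_t=a\}}{\omega_a}+\lambda\Big)\le\beta.$$
Sums run over $t\le\tau$, and $m'=\sum I_t$.

*Step 1: the committee.* When $I_t=1$, Eq. 3 gives $E_{w_t}[r_t/(1+\beta r_t)]=1$. So the update multiplies the total unnormalized weight by
$$E_{w_t}\Big[\frac1{1+\theta_tr_t}\Big]=1-\theta_tE_{w_t}\Big[\frac{r_t}{1+\theta_tr_t}\Big]\le1-\theta_t\le e^{-\theta_t}.$$
The final total weight is at least the final weight of any $f$, which is $|\mathcal H|^{-1}\prod(1+\theta_tr_t(f))^{-1}$. Take logarithms, average over $f\sim\nu$, and use concavity of the logarithm:
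$$\sum I_t\theta_t\le\log|\mathcal H|+\sum\log(1+\zeta_t).\tag{8}$$

*Step 2: the adversary.* Its total weight is multiplied by $1+\alpha I_t\mu_t(A_t)/\omega_{A_t}$ in round $t$. The same comparison gives, for each $a$,
$$\sum\log\Big(1+\frac{\alpha I_t\mathbf 1\{A_t=a\}}{\omega_a}\Big)\le\log k+\sum\frac{\alpha I_t\mu_t(A_t)}{\omega_{A_t}}.$$
Add $\alpha(\lambda+\lambda_0)m'$ to both sides, so that the right side becomes $\log k+\sum I_t\theta_t$. Using $\log(1+s+s')\le\log(1+s)+s'$ for $s,s'\ge0$, together with $\alpha\lambda_0=\Lambda/m$ and Eq. 8, we obtain
$$\sum\log(1+\xi_{t,a})+\frac{\Lambda m'}m\le\log(k|\mathcal H|)+\sum\log(1+\zeta_t).\tag{9}$$

*Step 3: conditional means.* Let $E_t$ condition on the rounds before $t$. The probability of asking cancels the denominator of $r_t$, and records with score zero contribute nothing. Therefore
$$E_t\zeta_t\le E_t[\theta_t\ell_\nu(Z_t)]\le\alpha\big(V(\nu)+\lambda_0R(\nu)\big).\tag{10}$$
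By Lemma 4.1,
$$E_t\xi_{t,a}=\alpha E_t\Big[\sigma_t(Z_t)\Big(\frac{\mathbf 1\{A_t=a\}}{\omega_a}+\lambda\Big)\Big]\ge\alpha(1-\kappa\beta)\Big(\frac{\pi_a}{\omega_a}R_a(h_{w_t})+\lambda R(h_{w_t})\Big).\tag{11}$$

*Step 4: concentration.* We have $E_t[1+\zeta_t]\le e^{E_t\zeta_t}$. Since $\xi_{t,a}\le\beta$, we also have
$$E_t\Big[\frac1{1+\xi_{t,a}}\Big]\le1-\frac{E_t\xi_{t,a}}{1+\beta}\le e^{-E_t\xi_{t,a}/(1+\beta)}.$$
Thus the running products of $(1+\zeta_t)e^{-E_t\zeta_t}$, and of $e^{E_t\xi_{t,a}/(1+\beta)}/(1+\xi_{t,a})$ for each $a$, are nonnegative supermartingales. By (F1), with probability at least $1-\delta$, all $k+1$ of them are at most $(k+1)/\delta$ at time $\tau$. On this event, Eq. 9 gives, for every $a$,
$$\frac1{1+\beta}\sum E_t\xi_{t,a}\le\sum E_t\zeta_t+\Lambda\Big(1-\frac{m'}m\Big).$$

Either $m'=m$ or $\tau=n$, so the last term is at most $\Lambda\tau/n$. Insert Eqs. 10 and 11, divide by $\alpha\tau$, and maximize over $a$:
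$$V(\hat h)\le\frac{1+\beta}{1-\kappa\beta}\Big[V(\nu)+\frac\Lambda\alpha\Big(\frac{R(\nu)}m+\frac1n\Big)\Big].$$
Since $\kappa\ge2$, the prefactor is at most $(1+\gamma/8)/(1-\gamma/4)\le1+\gamma/2$. Finally, $1/\alpha=12\kappa/(\gamma\rho)$. $\blacksquare$

**Remark A.1.** Let $B(h)=\max\{E[b(Z)\ell_h(Z)]:0\le b\le1/\rho,\ E[b(Z)]=1\}$ be the BPF objective. Suppose that $p(X,Y)$ is known and $\lambda\le1$. Let $b_t$ attain $B(h_{w_t})$, and replace $\lambda$ by $\lambda b_t(Z_t)$ in $\theta_t$ and $\xi_{t,a}$. Eq. 9 is unchanged, and Eqs. 10 and 11 hold with $\lambda B$ in place of $\lambda R$. Since $B$ is convex, Eq. 5 holds with the same replacement in $V$.

#### Proof of Lemma 4.3

Let $\hat p$ and $\hat R$ be the empirical measure and risk. Let $g\in\mathcal H$ minimize $\hat R$, and put $r=\hat R(g)$. We first build $\mathcal H'$ so that every $f\in\mathcal H$ has an $f'\in\mathcal H'$ with
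$$\hat p(f'\text{ errs},\ f\text{ is correct})\le2\eta\hat R(f).\tag{12}$$

If $r=0$, take $\mathcal H'=\{g\}$. Otherwise let $\mathcal F=\{f\in\mathcal H:\hat R(f)\le r/\eta\}$ and start with $U=\emptyset$. While some $f\in\mathcal F$ has
$$\hat p(X\notin U,\ g\text{ errs},\ f\text{ is correct})>\eta r,$$
add $\{x:f(x)\ne g(x)\}$ to $U$. Each step moves more than $\eta r$ of the error mass of $g$ into $U$, so there are fewer than $1/\eta$ steps. Each step adds mass at most $r/\eta+r$, so at the end $\hat p(U)\le2r/\eta^2$.

Let $\mathcal F_0\subseteq\mathcal F$ be a maximal set whose members pairwise disagree on mass more than $\eta r$ within $U$. If $U$ is empty, then $|\mathcal F_0|=1$. Otherwise (F2), applied to $\hat p(\cdot|U)$, gives $|\mathcal F_0|\le e(d+1)(4e/\eta^3)^d$. Let $\mathcal H'$ consist of $g$ and the classifiers that equal some $f_0\in\mathcal F_0$ on $U$ and equal $g$ elsewhere.

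For $f\in\mathcal F$, use an $f_0$ that disagrees with $f$ on mass at most $\eta r$ within $U$. The added errors have mass at most $\eta r$ inside $U$ and at most $\eta r$ outside, and $r\le\hat R(f)$. For $f\notin\mathcal F$, use $f'=g$, whose total error is $r<\eta\hat R(f)$. This proves Eq. 12.

Each event in Eq. 12 is a fixed Boolean function of the label and $\lfloor1/\eta\rfloor+3$ members of $\mathcal H$, padding with $g$ if necessary. By Sauer's lemma, these events and the error events of $\mathcal H$ lie in a data-independent family of VC dimension $O((d/\eta)\log(1/\eta))$.

Apply (F3) to this family with $\gamma=1/2$ and $q=\epsilon/2$. It gives $p(S)\le2\hat p(S)+q$ for each event $S$, and $\hat R(f)\le(3R(f)+q)/2$. Eq. 12 then bounds the probability of added errors by $6\eta R(f)+(2\eta+1)q\le6\eta R(f)+\epsilon$. $\blacksquare$

#### Proof of Theorem 3.2

Let $d'=d-1$ and $m_*=\min\{m,nv\}$, and set
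$$\Delta=\min\Big\{\frac12,\ \max\Big\{\sqrt{\frac{\rho d'}{8m_*}},\ \frac{d'}{16m_*}\Big\}\Big\}.$$
Take shattered points $x_0,\dots,x_{d'}$. Give the record $(x_0,0)$ mass $1-v$. Give each record $(x_i,y)$, for $i\ge1$ and $y\in\{0,1\}$, mass $v/(2d')$. For $s\in\{0,1\}^{d'}$, define two groups by
$$p(A=1|x_i,y)=\rho+\Delta\mathbf 1\{y=s_i\},\qquad p(A=1|x_0,0)=\rho-\frac{v\Delta}{2(1-v)}.$$
These are valid probabilities, $\pi_1=\rho$, and $p(X,Y)$ does not depend on $s$.

Every predictor has average risk at least $v/2$. The classifier with $x_0\mapsto0$ and $x_i\mapsto s_i$ has risk $v/2$ on both groups. Hence $\mathrm{OPT}=v/2$. Let $e(\hat h)$ be the average over $i\ge1$ of the probability that $\hat h(x_i)\ne s_i$. Then
$$R_1(\hat h)\ge\big(1+e(\hat h)\Delta/\rho\big)\mathrm{OPT}.\tag{13}$$

Draw $s$ uniformly. Let $T$ consist of the records, the learner's randomness and the answers, where we may assume that nobody is asked twice. Compare the law of $T$ given $s$ with a reference law, independent of $s$, in which each answer at $x_i$, $i\ge1$, equals $1$ with probability $b=\rho+\Delta/2\le3/4$.

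Answers at $x_0$ contribute no Kullback-Leibler divergence. Every other answer contributes at most $(\Delta/2)^2/(b(1-b))\le\Delta^2/b$, and their expected number is at most $m_*$. Mutual information is at most the average divergence from any fixed reference law, so the chain rule gives
$$I(s;T)\le m_*\min\{\Delta^2/\rho,\ 2\Delta\}\le d'/8.$$

Let $e_i$ be the overall probability that $\hat h(x_i)\ne s_i$. The bits of $s$ are independent, so the inequalities of Fano and Pinsker give
$$I(s;T)\ge\sum_iI(s_i;T)\ge\sum_i2(1/2-e_i)^2.$$
It follows that $E[e(\hat h)]\ge1/4$. Since $e(\hat h)\le1$, there is an $s$ for which $e(\hat h)>1/8$ with probability at least $1/7$.

With $u=d/(\rho m_*)$ and $d'\ge d/2$,
$$\Delta/\rho\ge\min\{1/(2\rho),\ \max\{\sqrt u/4,\ u/32\}\}\ge\Psi(u)/36.$$
Substituting into Eq. 13 completes the proof. $\blacksquare$

#### Proof of Theorem 3.1

For the lower bound, apply Theorem 3.2 with $v=\rho$, use monotonicity of $\Psi$, and let $\epsilon\to0$.

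For the upper bound, let $u=D/(\rho m)$ and let $C_0$ be a large universal constant. Note that $D\ge\log(1/\rho)\ge\max\{\log k,\log2\}$. If $m<C_0D$, then $\Psi(u)\ge1/(C_0\rho)$, and ERM on enough records suffices by Eq. 1.

Otherwise set $\gamma=\min\{1,\sqrt u\}$, so that $\gamma m\ge\sqrt{C_0}D$. The three steps below use disjoint records, and each fails with probability at most $1/24$. We write $o(1)$ for terms that can be made arbitrarily small, uniformly in $p$, without further questions.

*Step 1: a finite class.* If $D=\log(|\mathcal H|/\rho)$, take $\mathcal H'=\mathcal H$. Otherwise apply Lemma 4.3 with $\eta=\rho\gamma$. In that case $D\ge\rho d$, so $1/\gamma\le\max\{1,\sqrt{m/d}\}$. Either way, $\log|\mathcal H'|=O(D)$.

Take a mixture $\nu$ with $W(\nu)$ arbitrarily close to $\mathrm{OPT}$, and replace each of its members $f$ by $f'$. This raises each group risk by at most $6\eta R(\nu)/\rho+o(1)$. Hence some $\nu'\in\mathcal M(\mathcal H')$ has
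$$W(\nu')\le(1+6\gamma)\mathrm{OPT}+o(1).$$

*Step 2: the proportions.* Ask $\lfloor m/2\rfloor$ people and let $\tilde\pi_a$ be the observed frequencies. Bernstein's inequality and a union bound give $|\tilde\pi_a-\pi_a|\le\gamma\pi_a/2+b$ for all $a$, where $b=C_1D/(\gamma m)$ for a universal $C_1$. Set
$$\rho'=\max\{\rho,D/m\},\qquad\omega_a=\max\{\rho',\ (1+\gamma)(\tilde\pi_a+b)\}.$$
Since $(1+\gamma)(1-\gamma/2)\ge1$ and $\pi_a\ge\rho$, we have $1\le\omega_a/\pi_a\le1+O(\gamma+u/\gamma)$.

*Step 3: learning.* Run Algorithm 1 on $\mathcal H'$ with $\rho'$ in place of $\rho$, with $\lambda=0$ and $\kappa=2$, and with the remaining questions. Here $\Lambda=O(D)$, so the budget condition holds when $C_0$ is large. We have $D/(\rho'm)=\gamma^2$, and both $V(\nu')$ and $R(\nu')$ are at most $W(\nu')$. Theorem 4.2 therefore gives
$$\max_a\frac{\pi_a}{\omega_a}R_a(\hat h)\le(1+O(\gamma))W(\nu')+o(1).$$

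Combining the three steps,
$$W(\hat h)\le\big(1+O(\gamma+u/\gamma)\big)\mathrm{OPT}+o(1).$$
Finally, $\gamma+u/\gamma\le2(\sqrt u+u)\le4\Psi(u)$, because $u\le1/\rho$. $\blacksquare$

#### Proof of Lemma 3.3

Let $N=2m+2$ and $v=\rho/N$. Let $\mathcal H$ consist of the classifiers $f_j(x)=\mathbf 1\{x=j\}$, $j=1,\dots,N$, on the domain $\{0,\dots,N\}$. Let $Y\equiv0$, $p(X=0)=1-\rho$, and $p(X=j)=v$ for $j\ge1$.

For a hidden $s\in\{1,\dots,N\}$, put all people at $j\notin\{0,s\}$ in group 1, together with a fraction $v/(1-\rho)$ of those at $0$. Put everyone else in group 2. Then $\pi_1=\rho$ and $v\le\mathrm{OPT}\le W(f_s)\le2v$. A mixture $\nu$ has $R_1(\nu)=(1-\nu(f_s))v/\rho$.

Draw $s$ uniformly, and consider a reference run in which every answer at $j\ge1$ is "group 1". This run is independent of $s$, and it coincides with the real run unless it asks someone at $s$. It asks at no more than $m$ points and gives weight above $1/2$ to at most one model. So with probability at least $1-(m+1)/N=1/2$, the real output has $\nu(f_s)\le1/2$. In that case $R_1(\nu)\ge v/(2\rho)\ge\mathrm{OPT}/(4\rho)$. The same probability bound then holds for some fixed $s$. $\blacksquare$

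#### Proof of Theorem 4.4

Let $J=\lceil1/\gamma\rceil\ge8$. We train mixtures $\nu_1,\dots,\nu_J$ in turn. Write $S_j=\sum_{i\le j}\ell_{\nu_i}$ and $U_j=\{z:S_j(z)\ge1\}$, with $U_0=\emptyset$. Define
$$G_{j,a}(\nu)=E\big[\ell_\nu(Z)\mathbf 1\{Z\in U_{j-1}\}\mid A=a\big].$$

In round $j$, ask people drawn independently from $p(\cdot|U_{j-1})$. Let $\hat G_{j,a}(\nu)$ be $p(U_{j-1})/\pi_a$ times their average value of $\mathbf 1\{A=a\}\ell_\nu(Z)$. If $p(U_{j-1})=0$, ask nobody and set $\hat G_{j,a}=0$. Let $\nu_j$ minimize $\max\{R(\nu),\max_a\hat G_{j,a}(\nu)\}$.

Apply (F3) with $q=\rho/J$ to the events $\{A=a,\ f(X)\ne Y\}$, $f\in\mathcal H$, with a union bound over $a$ and $j$. The $J$ surveys together use the stated number of questions. By linearity in $\nu$, with probability at least $1-\delta$,
$$|\hat G_{j,a}(\nu)-G_{j,a}(\nu)|\le\gamma\big(G_{j,a}(\nu)+p(U_{j-1})/J\big)\quad\text{for all }j,a,\nu.$$

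Suppose inductively that $R(\nu_i)\le2\,\mathrm{OPT}$ for $i<j$. Markov's inequality gives $p(U_{j-1})\le2J\,\mathrm{OPT}$. The minimax mixture then has objective value at most $(1+3\gamma)\mathrm{OPT}$, and so does $\nu_j$. This continues the induction and shows that
$$G_{j,a}(\nu_j)\le\frac{1+5\gamma}{1-\gamma}\,\mathrm{OPT}.$$

A record accumulates loss at most $2$ over the rounds $j$ in which it lies outside $U_{j-1}$. Hence $(S_J-2)_+\le\sum_j\ell_{\nu_j}\mathbf 1_{U_{j-1}}$.

Since $S_J(x,0)+S_J(x,1)=J$, the two numbers $(S_J(x,y)-2)/(J-4)$ sum to $1$, and still do after clipping to $[0,1]$. The clipped values are therefore the error probabilities of a randomized classifier $\hat h$. For every $a$,
$$R_a(\hat h)\le\frac1{J-4}\sum_jG_{j,a}(\nu_j)\le\frac J{J-4}\cdot\frac{1+5\gamma}{1-\gamma}\,\mathrm{OPT}=(1+O(\gamma))\,\mathrm{OPT}.\qquad\blacksquare$$
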